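\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\xopt}{x_\text{opt}}

\title{A weight threshold and a staircase of rates\\ for the stochastic response surface method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stochastic response surface (SRS) method selects points from a random pool of candidates using a weighted sum of a surrogate score and a distance score. Its convergence theorems, including the one for the ProSRS algorithm, treat all weights alike. We determine how the weights govern exploration when, as in ProSRS, the pool mixes uniform candidates with perturbations of the best point. The smallest weight $w$ on the surrogate has a sharp threshold at $1/2$. Below it, for any surrogate and any noise, the evaluations approach the minimizer at the worst-case optimal rate $n^{-1/d}$, where existing proofs give $n^{-1/(td)}$ for a pool of size $t$. Above it, if the surrogates converge and the perturbations shrink, the domain splits into level bands of the limiting surrogate. The levels form a geometric progression with ratio $(1-w)/w$, and each cube in the $j$th band below the top one receives $\Theta(n^{1-2^{-j}})$ evaluations. We also find the exact order of the largest gap in each such cube, and show that adding local candidates to a uniform pool can destroy global convergence.
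\end{abstract}

\section{Introduction}

The setting of this paper is the noisy box-constrained problem
\begin{equation}\label{eq:problem}
\text{minimize}\quad F(x)=\E_\omega[f(x,\omega)]\quad\text{over}\quad x\in\D=[0,1]^d,
\end{equation}
in which information about $F$ comes only from costly evaluations of $f$.

A widely used approach to Eq.~\ref{eq:problem} is the stochastic response surface (SRS) method of Regis and Shoemaker \cite{rs07,rs09}, which underlies several software packages \cite{muller,pysot}. In each iteration it draws $t$ random candidates, rescales their surrogate values and their distances from past evaluations to $[0,1]$, and evaluates the candidates with the best weighted sum. The ProSRS algorithm of Shou and West \cite{sw} applies this rule to noisy problems. It lets uniform (Type~I) candidates and Gaussian perturbations of the best point (Type~II) compete in one pool, and it uses surrogate weights equally spaced in $[0.3,1]$. A mixed pool is also available in M\"uller's toolbox \cite{muller}.

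The weights play no part in the convergence proofs of \cite{rs07,sw}. These proofs wait for an iteration in which \emph{all} $t$ candidates fall in a small ball around the minimizer, so that the selection rule is irrelevant. If one candidate does so with probability $\nu$, the resulting bound on the waiting time is of order $\nu^{-t}$. This corresponds to a distance of order $n^{-1/(td)}$ after $n$ iterations, and ProSRS takes $t=1000d$. We therefore ask: how often does the mixed pool actually sample each part of the domain, and what would change if $0.3$ were replaced by another number?

The closest results that we know of obtain exploration from steps that ignore the surrogate. Previtali et al.\ \cite{previtali} prove convergence, without a rate, for an exactly minimized score whose cycle of weights contains zero. Li and Ryzhov \cite{liryzhov} prove rates for a radial basis method that evaluates a uniform point with a fixed probability. In SRS, a uniform candidate is evaluated only if it wins the competition.

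Another related subject is space-filling design. With zero weight and a uniform pool, SRS is best-candidate sampling \cite{mitchell}. Pronzato and Zhigljavsky \cite{pz}, extending Gonzalez \cite{gonzalez}, show that designs are quasi-uniform if each new point attains a fixed fraction of the largest possible distance from its predecessors. We borrow the packing idea behind these results. Nielen and Tse \cite{nielen} give rates for randomized greedy methods under an assumed improvement condition.

In this work we answer the question for every value of the smallest weight $w\in(0,1)$ other than $1/2$. Compared with \cite{rs07,sw}, we: (1) show that for $w<1/2$ the success probability $\nu^t$ can be replaced, after a burn-in, by the probability that \emph{at least one} uniform candidate succeeds, which gives the optimal worst-case rate and a sharp covering constant; (2) show that for $w>1/2$, with convergent surrogates and shrinking perturbations, the local number of evaluations grows with one of the exponents $0,\frac12,\frac34,\frac78,\ldots$, according to the level of the surrogate; (3) determine the order of the largest gap for each positive exponent; (4) deduce that global convergence fails in the second regime for every consistent surrogate. The main result is (2).

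Section~\ref{sec:alg} defines the method, Section~\ref{sec:rates} states the theorems, Section~\ref{sec:examples} gives an example and consequences, and Section~\ref{sec:conclusion} concludes. The theorems are proved in the appendices.

\section{The SRS method with a mixed pool}\label{sec:alg}

\subsection{The algorithm}

We study the SRS step of ProSRS on a fixed domain, with a fixed composition of the pool and without zooming or restarts (Alg.~\ref{alg:srs}). The pool has $t=u+v$ candidates. Of these, $q\le t$ are selected for parallel evaluation, and we call them \emph{picks}.

\begin{algorithm}
\caption{Parallel SRS with a mixed pool}\label{alg:srs}
\begin{algorithmic}[1]
\State \textbf{Inputs:} a finite nonempty design $X_0$, integers $u,v,q$, weights $0<w=w_1\le\dots\le w_q\le1$
\State Evaluate $f$ on $X_0$
\For{$n=1,2,\ldots$}
\State From past data, choose a continuous surrogate $g_n$ and a spread $\sigma_n>0$
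\State Let $x_n^*$ minimize $g_n$ over $X_{n-1}$
\State Draw $u$ Type~I candidates uniformly from $\D$
\State Draw $v$ Type~II candidates from $\mathcal{N}(x_n^*,\sigma_n^2I)$ and project them onto $\D$
\For{$i=1,\ldots,q$}
\State Pick a remaining candidate that minimizes $w_iV^R+(1-w_i)V^D$ \Comment{Eq.~\ref{eq:scores}}
\EndFor
\State Evaluate $f$ at the picks, and add them to $X_{n-1}$ to form $X_n$
\EndFor
\end{algorithmic}
\end{algorithm}

The scores are those of \cite{rs07,rs09} (see also \cite[Alg.~2]{pysot}):
\begin{equation}\label{eq:scores}
V^R(x)=\frac{g_n(x)-g_{\min}}{g_{\max}-g_{\min}},\qquad
V^D(x)=\frac{\Delta_{\max}-\Delta(x)}{\Delta_{\max}-\Delta_{\min}}.
\end{equation}
Here $\Delta(x)$ is the Euclidean distance from $x$ to the set formed by $X_{n-1}$ and the earlier picks of the iteration. The extremes of $g_n$ are taken over the pool, and those of $\Delta$ over the remaining candidates. A score with zero denominator is set to one. Ties are broken by any fixed rule.

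\subsection{Notation}

Let $\F_{n-1}$ be the history just before the $n$th pool is drawn, including $g_n$, $\sigma_n$ and $x_n^*$. Given $\F_{n-1}$, the candidates are independent. We make no assumption on the noise. We treat $X_0$ as deterministic, by conditioning on it if necessary.

We write $\mu$ for Lebesgue measure, $V_d$ for the volume of the unit ball, and $B(x,r)$ for the intersection of an open ball with $\D$. A \emph{cube} is a closed axis-parallel cube in $\D$ of positive side. Let $N_n(K)$ be the number of evaluations in a set $K$ by the end of iteration $n$, and put
\[
\Delta_n(x)=\operatorname{dist}(x,X_n),\qquad h_n(K)=\sup_{x\in K}\Delta_n(x),\qquad
\theta=\frac{1-w}{w},\qquad M(s)=\Big(1+\frac{\sqrt d}{s}\Big)^d.
\]
Let $\hat g_n$ be the increasing affine rescaling of $g_n$ with range $[0,1]$ on $\D$, with $\hat g_n=0$ if $g_n$ is constant. Replacing $g_n$ by $\hat g_n$ changes neither $x_n^*$ nor the scores. Finally, $a_n\asymp b_n$ means that $a_n/b_n$ eventually lies between two positive finite constants, which may be random.

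\section{Convergence rates}\label{sec:rates}

\subsection{Smallest weight below one half}

The first theorem covers the weights of ProSRS, for which the constant $\kappa$ below equals $4/7$. As in \cite{sw}, the error refers to the evaluated point with the best true objective value.

\begin{thm}\label{thm:below}
Let $w<1/2$, $u\ge1$ and $\kappa=(1-2w)/(1-w)$. The following hold for arbitrary surrogates and spreads.
\begin{enumerate}
\item[(a)] For $x\in\D$, $0<s<r$ and $n>M(\kappa^2s)$,
\[
P\big(\Delta_n(x)\ge r\big)\le\big(1-\mu(B(x,r-s))\big)^{u\,(n-M(\kappa^2s))}.
\]
\item[(b)] If $0\le F(x)-F(\xopt)\le L\lVert x-\xopt\rVert^\beta$ on $\D$ for some $\beta>0$, then
\[
\E\Big[\min_{x\in X_n}F(x)-F(\xopt)\Big]\le CLn^{-\beta/d},
\]
where $C$ depends only on $d$, $\beta$ and $w$.
\item[(c)] For every cube $K$ in the interior of $\D$, almost surely
\[
\limsup_{n\to\infty}\frac{u\,n\,V_d\,h_n(K)^d}{\log n}\le1.
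\]
The ratio tends to one almost surely on the event that only finitely many Type~II candidates fall in $K$.
\end{enumerate}
\end{thm}

\begin{proof}
The proof is in Appendix~\ref{app:below}.
\end{proof}

The order in (b) is the best possible for any algorithm with $O(n)$ evaluations. This is the usual lower bound: take $F(x)=\min(\lVert x-\xopt\rVert,cn^{-1/d})^\beta$ with $\xopt$ uniform and $c$ small. Part (c) says that, to first order, the largest gap is no larger than if all $un$ uniform candidates had been evaluated. This is so even when $q=1$ and the surrogate is chosen by an adversary.

\subsection{Smallest weight above one half}

Let $\mathcal{E}$ be the event that $\sigma_n^2\log n\to0$ and that $\hat g_n$ converges uniformly to a nonconstant function $G$. The limit has range $[0,1]$. It may be random and need not be related to $F$. On $\mathcal{E}$, let $b$ be the supremum of $G$ over all points ever evaluated, and define the \emph{bands} and their exponents by
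\begin{equation}\label{eq:bands}
T_0=\{G>\theta b\},\qquad T_j=\{\theta^{j+1}b<G<\theta^jb\}\quad(j\ge1),\qquad \alpha_j=1-2^{-j}.
\end{equation}

\begin{thm}\label{thm:above}
Let $1/2<w<1$, $u\ge2$ and $v\ge q$.
\begin{enumerate}
\item[(a)] Almost surely on $\mathcal{E}$, every compact subset of $T_0$ receives only finitely many evaluations.
\item[(b)] Almost surely on $\mathcal{E}$, for every $j\ge1$ and every cube $K\subset T_j$,
\[
N_n(K)\asymp n^{\alpha_j}\qquad\text{and}\qquad h_n(K)^d\asymp n^{-\alpha_j}\sqrt{\log n}.
\]
\item[(c)] Fix $j\ge1$ and an interior point $x$ of $\D$ with $x\notin X_0$. Almost surely on $\mathcal{E}\cap\{x\in T_j\}$,
\[
\Delta_n(x)=n^{-\alpha_j/d+o(1)}.
\]
\end{enumerate}
\end{thm}

The exponents $\alpha_j$ do not depend on the dimension, the size of the pool, the batch size or the weights. The weight $w$ sets the ratio between successive levels at which the exponent jumps.

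The same behavior occurs with a small constant spread $\sigma$, for a time that is exponential in $\sigma^{-2}$.

\begin{thm}\label{thm:constant}
Let $w,u,v,q$ be as in Theorem~\ref{thm:above}. Suppose that $\sigma_n=\sigma$ and $\hat g_n=G$ for all $n$, where $G$ is deterministic and nonconstant. Suppose also that $X_0$ contains a minimizer and a maximizer of $G$, so that $b=1$. For every $j\ge1$ and every cube $K\subset T_j$ there are $c,C>0$, independent of $\sigma$ and of $n\ge2$, such that
\begin{equation}\label{eq:twosided}
c\le\frac{N_n(K)}{n^{\alpha_j}}\le C\qquad\text{and}\qquad c\le\frac{n^{\alpha_j}h_n(K)^d}{\sqrt{\log n}}\le C
\end{equation}
with probability at least $1-Cn^{-4}-Cne^{-c/\sigma^2}$.
\end{thm}

\begin{proof}[Proof of Theorems~\ref{thm:above} and~\ref{thm:constant}]
Both are deduced in Appendix~\ref{app:deduce} from the estimates of Appendix~\ref{app:finite}.
\end{proof}

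\section{An example and consequences}\label{sec:examples}

\subsection{Where the exponents come from}

Take $F(x)=x$ on $[0,1]$ without noise, $X_0=\{0,1\}$, and an interpolant that reproduces affine functions. Let $w=2/3$, $u=2$, $v=q=1$ and $\sigma_n=1/n$. Then $G(x)=x$, $b=1$ and $\theta=1/2$. Table~\ref{tab:example} lists the conclusions of Theorem~\ref{thm:above}.

\begin{table}[ht]
\caption{The first bands of the example. Counts refer to closed subintervals of the band.}\label{tab:example}
\centering
\begin{tabular}{ccc}
\toprule
Band & Order of the number of evaluations & Time to come within $r$ of a fixed new point\\
\midrule
$(1/2,1]$ & $1$ & infinite for small $r$\\
$(1/4,1/2)$ & $n^{1/2}$ & $r^{-2+o(1)}$\\
$(1/8,1/4)$ & $n^{3/4}$ & $r^{-4/3+o(1)}$\\
$(1/16,1/8)$ & $n^{7/8}$ & $r^{-8/7+o(1)}$\\
\bottomrule
\end{tabular}
\end{table}

The following heuristic guides the proof. The Type~II candidates hold $g_{\min}$ near the minimum of the surrogate. A candidate $z$ can then beat them only if the pool contains a candidate $y$ with $G(y)\ge G(z)/\theta$, which makes $z$ look good after rescaling. If $y$ lies far from the evaluated points, however, it inflates $\Delta_{\max}$ and removes the distance advantage of $z$. So $y$ must fall close to an earlier evaluation in a higher band. If band $j$ holds $N^{(j)}$ points, the required distance is about $(N^{(j)})^{-1/d}$, and the chance of such a $y$ is about $N^{(j-1)}/N^{(j)}$. This suggests
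\[
\frac{dN^{(j)}}{dn}\approx\frac{N^{(j-1)}}{N^{(j)}},\qquad\text{and hence}\qquad 2\alpha_j=1+\alpha_{j-1},\quad\alpha_0=0.
\]

\subsection{Loss of global convergence}

If $v=0$, the evaluations are almost surely dense for every choice of weights, because every ball contains the whole pool infinitely often. Adding Type~II candidates can destroy this property, although the same uniform candidates are still offered in every iteration.

\begin{cor}\label{cor:fail}
Let $w,u,v,q$ be as in Theorem~\ref{thm:above}, and let $\sigma_n^2\log n\to0$ almost surely. Suppose that the surrogate is consistent for one nonconstant continuous objective $F_0$, in the sense that $g_n\to F_0$ uniformly, almost surely on the event that the evaluations are dense. Then there is a continuous objective $F$, with a unique minimizer and the same noise, such that with positive probability every evaluated point $x$ has $F(x)\ge\min F+1$.
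\end{cor}

\begin{proof}
Run the algorithm on $F_0$. On the event that the evaluations are dense, $\mathcal{E}$ holds almost surely. The band $T_0$ contains a neighborhood of a maximizer of $G$, so Theorem~\ref{thm:above}(a) contradicts density. Hence the evaluations are almost surely not dense, and some ball $B(x_0,r)$ with rational center and radius is never visited with positive probability. Put
\[
F(x)=\min\{F_0(x),\ \min F_0-1+L\lVert x-x_0\rVert\},
\]
with $L$ so large that $F=F_0$ outside this ball, and add $F-F_0$ to the noisy evaluations. The two runs agree until the ball is visited.
\end{proof}

For $w>1/2$, the exponent $t$ in the earlier convergence proofs also cannot be removed in general, whatever the law of the candidates.

\begin{prop}\label{prop:all}
Let $q=1$, $1/2<w<1$ and $g_n(x)=-\lVert x-x_0\rVert$. The pick of iteration $n$ lies in $B(x_0,r)$ only if all $t$ candidates lie in $B(x_0,r/(1-\theta))$.
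\end{prop}

\begin{proof}
Let $z$ be the pick and let $R$ be the largest distance of a candidate from $x_0$. We may assume that these distances are not all equal. Lemma~\ref{lem:score}(b) below, with $z'$ at distance $R$, gives $V^R(z)\le\theta$. Therefore $R-\lVert z-x_0\rVert\le\theta R$.
\end{proof}

\subsection{Scope of the results}

The surrogates in Theorem~\ref{thm:above} do converge in a standard noisy setting. If $F$ is drawn from a Gaussian process with continuous paths, the posterior means $g_n=\E[F\mid\F_{n-1}]$ form a closed martingale in $C(\D)$. They therefore converge uniformly, almost surely, for any sequential design (see \cite{bect}), and the theorem applies whenever the limit is nonconstant and $\sigma_n^2\log n\to0$. We do not prove convergence of the particular cross-validated regression in \cite{sw}.

Corollary~\ref{cor:fail} does not contradict the theorem in \cite{sw}: ProSRS keeps $\sigma$ bounded below at the root of its tree, restarts, and has $w=0.3$. Our theorems describe an uninterrupted run of its selection step. They are also asymptotic. The burn-in in Theorem~\ref{thm:below} grows at least exponentially with $d$, and the constants in our lower bounds on $N_n(K)$ are exponentially small in $u$. We report no numerical experiments.

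\section{Conclusion}\label{sec:conclusion}

The lower end of the weight interval in ProSRS lies on the safe side of a sharp threshold. One weight below $1/2$ gives the optimal worst-case exploration rate, whatever the surrogate does. When all weights exceed $1/2$ and the local candidates concentrate, each band of the surrogate is explored only with the help of evaluations in the bands above it. This produces the exponents $1-2^{-j}$ and leaves the top band unexplored. We have not treated $w=1/2$, where a candidate that is best in one score and worst in the other ties with its opposite, so that the tie-breaking rule enters. We also do not know whether $N_n(K)/n^{\alpha_j}$ converges.

\appendix

\section{Proof of Theorem~\ref{thm:below}}\label{app:below}

We begin with three deterministic facts, valid for all $w\in(0,1)$. Distances are those in force when the pick is made.

\begin{lem}\label{lem:score}
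\begin{enumerate}
\item[(a)] If $z$ is the first pick of an iteration and $x$ is a candidate with $\Delta(x)=\Delta_{\max}$, then $\Delta(z)\ge(1-V^R(x)/\theta)\Delta_{\max}$.
\item[(b)] If $z$ is any pick and $z'$ is a candidate available at that moment, then
\[
V^R(z)-V^R(z')\le\theta\qquad\text{and}\qquad\big(V^R(z)-V^R(z')\big)\Delta_{\max}\le\theta\Delta(z).
\]
\item[(c)] In the whole run, at most $M(s)$ picks have $\Delta\ge s$.
\end{enumerate}
\end{lem}

\begin{proof}
If $\Delta_{\max}=\Delta_{\min}$, then (a) is trivial, and (b) holds because $V^R(z)\le V^R(z')$. Assume that $\Delta_{\max}>\Delta_{\min}$.

For (a), we have $V^D(x)=0$, so comparing the weighted scores gives $(1-w)V^D(z)\le wV^R(x)$. Also $\Delta_{\max}-\Delta(z)\le V^D(z)\Delta_{\max}$.

For (b), comparing the weighted scores at the $i$th pick gives
\[
V^R(z)-V^R(z')\le\frac{1-w_i}{w_i}\big(1-V^D(z)\big)\le\theta\,\frac{\Delta(z)-\Delta_{\min}}{\Delta_{\max}-\Delta_{\min}}\le\theta\,\frac{\Delta(z)}{\Delta_{\max}}.
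\]

For (c), these picks are at mutual distance at least $s$, and $\D$ is a union of $(\lfloor\sqrt d/s\rfloor+1)^d$ cubes of diameter less than $s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:below}]
Since $V^R\le1$ and $\kappa=1-1/\theta$, Lemma~\ref{lem:score}(a) shows that every first pick has $\Delta\ge\kappa\Delta_{\max}$.

(a) Put $B'=B(x,r-s)$ and take any $0<\nu<\mu(B')$. Let $A_k$ be the event that all candidates of iteration $k$ lie in
\[
S_k=B'\cup\{\Delta_{k-1}<\kappa s\}.
\]
When $A_k$ fails, the first pick has $\Delta\ge\kappa^2s$. Hence $A_k$ fails for at most $M(\kappa^2s)$ values of $k$.

Let $H_k$ be the event that some Type~I candidate lies in $B'$. Suppose that $\Delta_{k-1}(x)\ge r$ and that $A_k\cap H_k$ occurs. Then $\Delta_{\max}\ge s$, so the first pick has $\Delta\ge\kappa s$. As it belongs to $S_k$, it lies in $B'$, and $\Delta_k(x)<r$.

The candidates are conditionally independent, and $\mu(S_k\setminus B')\le(1-\nu)\mu(S_k)$. Therefore
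\[
P(A_k\setminus H_k\mid\F_{k-1})\le(1-\nu)^uP(A_k\mid\F_{k-1}).
\]
Let $W_k$ equal $1$ off $A_k$, $(1-\nu)^{-u}$ on $A_k\setminus H_k$, and $0$ on $A_k\cap H_k$. Then $\E[W_k\mid\F_{k-1}]\le1$, so $\E[W_1\cdots W_n]\le1$. On $\{\Delta_n(x)\ge r\}$ this product is at least $(1-\nu)^{-u(n-M(\kappa^2s))}$. Apply Markov's inequality and let $\nu\uparrow\mu(B')$.

(b) Take $s=r/2$ in (a). For $r\le\sqrt d$ we have $\mu(B(x,r/2))\ge cr^d$ and $M(\kappa^2r/2)\le Cr^{-d}$, with constants depending only on $d$ and $w$. Since $\Delta_n\le\sqrt d$, it follows that $P(\Delta_n(\xopt)\ge r)\le e^{-cnr^d/2}$ whenever $nr^d\ge2C$. Integration gives $\E[\Delta_n(\xopt)^\beta]=O(n^{-\beta/d})$.

(c) Fix $\eta>0$. Define $r$ by $unV_dr^d=(1+\eta)\log n$, and put $s=r/\log\log n$. Then $M(\kappa^2s)=o(n)$. Apply (a) at each point of a maximal $s$-separated subset of $K$. For large $n$,
\[
P\big(h_n(K)\ge r+s\big)\le M(s)\exp\big(-uV_d(r-s)^d(n-M(\kappa^2s))\big)\le n^{-\eta/2}.
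\]
The Borel--Cantelli lemma along $n=k^p$, for an integer $p>2/\eta$, and the monotonicity of $h_n(K)$ bound the upper limit by $1+\eta$. Now let $\eta\to0$.

For the lower limit we use the following consequence of Janson's theorem \cite{janson}. For the first $N$ points of an independent uniform sequence in a cube $K'$, the largest ball inside $K'$ that avoids them has volume $(1+o(1))\mu(K')(\log N)/N$ almost surely. By the strong law of large numbers, the largest ball in $K'$ that avoids all Type~I candidates of the first $n$ iterations thus has volume $(1+o(1))(\log n)/(un)$. This holds simultaneously for all cubes with rational vertices. If only finitely many Type~II candidates fall in $K$, choose such a cube $K'\subset K$ that avoids them and $X_0$. The ball then contains no evaluated point.
\end{proof}

\section{Estimates over a finite horizon}\label{app:finite}

Throughout this appendix, $1/2<w<1$, $u\ge2$ and $v\ge q$. We fix the following deterministic data:
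\begin{itemize}
\item a continuous function $G$ on $\D$ with range $[0,1]$, and integers $j,m\ge0$;
\item numbers $b_+>0$ and $a_-$ with $\theta^{j+1}b_+<a_-\le1$;
\item if $j\ge1$, also numbers $b_-\le1$ and $a_+$ with $a_-\le a_+<\theta^jb_-$, and a cube $K\subset\{a_-\le G\le a_+\}$.
\end{itemize}
Define two decreasing sequences of levels, the second only when $j\ge1$:
\[
e_i=(\theta/\lambda^2)^{i+1}b_+\quad(i\ge-1),\qquad \ell_i=(\lambda^3\theta)^ib_-\quad(i\ge0).
\]
Here $\lambda\in(\sqrt\theta,1)$ is chosen so close to one that $e_j<a_-$ and, if $j\ge1$, $a_+\le\ell_j$. Put
\[
\tau=\frac{1-\lambda}{2},\qquad\xi=\frac{e_j\theta(1-\lambda)}{6},\qquad\epsilon=\frac{e_j\xi}{6},\qquad
H_i=\{G>e_i\},\qquad S_i=\{G\le\ell_i/\lambda\}.
\]
The tolerance $\epsilon$ does not depend on $G$, $K$ or $m$.

Call iteration $k$ \emph{regular} if $\lVert\hat g_k-G\rVert_\infty\le\epsilon$ and $G\le\epsilon$ at all its Type~II candidates. For $n\ge m$, let $R_n$ be the event that iterations $m+1,\ldots,n$ are regular, that $G\le b_+$ on $X_n$, and, if $j\ge1$, that $G\ge b_-$ at some point of $X_m$. These events decrease with $n$.

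Below, $n$ is large. Constants may depend on the fixed data and on $d,u,v,q,w,|X_0|$, but not on $n$, the surrogates, the spreads or the noise.

\begin{prop}\label{prop:finite}
\begin{enumerate}
\item[(a)] If $j=0$, then $N_n(\{G\ge a_-\})\le C$ on $R_n$.
\item[(b)] If $j\ge1$, there are $c,C>0$ such that the probability that $R_n$ holds and Eq.~\ref{eq:twosided} fails is $O(n^{-4})$.
\item[(c)] If $j\ge1$ and $B(x,r)\subset K$, the probability that $R_n$ holds and a pick of iterations $m+1,\ldots,n$ lies in $B(x,r)$ is at most $Cr^dn^{\alpha_j}\sqrt{\log n}+Cn^{-4}$.
\end{enumerate}
\end{prop}

We say that a statement holds \emph{with high probability on} an event if the probability that the event occurs and the statement fails is $O(n^{-10})$. We will repeatedly use $2\alpha_i=1+\alpha_{i-1}$.

\subsection{One regular iteration}

\begin{lem}\label{lem:regular}
In a regular iteration the following hold.
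\begin{enumerate}
\item[(a)] Let $0\le i\le j$ and let $z\in H_i$ be a pick. Then $z$ is of Type~I. Moreover, there is another Type~I candidate $y$, which is not picked, such that $G(y)\ge e_{i-1}/\lambda$ and $\Delta(y)\le2\Delta(z)/e_j$ when $z$ is picked.
\item[(b)] Let $1\le i\le j$. Suppose that, before the first pick, one candidate has $G\ge\lambda\ell_{i-1}$ and $\Delta<s$, all the others lie in $S_i$, and $\Delta_{\max}\ge s$. Then the first pick has $\Delta\ge\tau\Delta_{\max}$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $y$ maximize $G$ over the pool. In both cases $G(y)\ge e_j$. The minimum of $\hat g_k$ over the pool lies in $[0,2\epsilon]$. So the numerator and denominator of $V^R(x)$, computed from $\hat g_k$, are within $3\epsilon$ of $G(x)$ and $G(y)$, and the denominator is positive. Since $0\le V^R\le1$, we get $|G(x)-V^R(x)G(y)|\le6\epsilon$. Hence
\begin{equation}\label{eq:ratio}
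\Big|V^R(x)-\frac{G(x)}{G(y)}\Big|\le\xi\qquad\text{for every candidate }x.
\end{equation}

(a) Because $v\ge q$, a Type~II candidate $z'$ is available at each pick, and $V^R(z')\le2\xi$ by Eq.~\ref{eq:ratio}. By Lemma~\ref{lem:score}(b), every pick $x$ therefore satisfies
\[
G(x)/G(y)\le\theta+3\xi\le\theta/\lambda<1.
\]
Thus $y$ is not picked, and $G(y)\ge\lambda e_i/\theta=e_{i-1}/\lambda$. Both $y$ and $z$ have $G>\epsilon$, so they are of Type~I. Finally, $V^R(z)-V^R(z')\ge e_j-3\xi\ge e_j/2$, and Lemma~\ref{lem:score}(b) gives $\Delta(y)\le\Delta_{\max}\le2\Delta(z)/e_j$.

(b) A candidate $x$ attaining $\Delta_{\max}$ lies in $S_i$. By Eq.~\ref{eq:ratio},
\[
V^R(x)\le\frac{\ell_i/\lambda}{\lambda\ell_{i-1}}+\xi=\lambda\theta+\xi\le(1-\tau)\theta.
\]
Now apply Lemma~\ref{lem:score}(a).
\end{proof}

Choose $\rho\in(0,1/2)$ such that $|G(x)-G(y)|<(1-\lambda)e_j$ whenever $\lVert x-y\rVert<\rho$. Then
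\begin{align}
G(y)\ge e_{i-1}/\lambda&\quad\Longrightarrow\quad B(y,\rho)\subset H_{i-1}&&(0\le i\le j),\label{eq:rho1}\\
G(y)\ge\ell_{i-1}&\quad\Longrightarrow\quad B(y,\rho)\subset\{G\ge\lambda\ell_{i-1}\}&&(1\le i\le j).\label{eq:rho2}
\end{align}

\subsection{Upper bounds on the number of evaluations}

We prove by induction that, with high probability on $R_n$,
\begin{equation}\label{eq:upper}
N_n(H_i)\le Cn^{\alpha_i}\qquad(0\le i\le j).
\end{equation}
The initial design and the first $m$ iterations contribute only a constant, so we consider later picks.

On $R_n$, no point of $X_n$ lies in $H_{-1}$. If $z\in H_0$ is a pick, the candidate $y$ of Lemma~\ref{lem:regular}(a) has $\Delta(y)\ge\rho$ by Eq.~\ref{eq:rho1}. Hence $\Delta(z)\ge e_j\rho/2$. By Lemma~\ref{lem:score}(c), $N_n(H_0)\le C$ everywhere on $R_n$. This also proves Proposition~\ref{prop:finite}(a).

Now let $i\ge1$ and $\delta=n^{-\alpha_i/d}<\rho$. Let $I_k$ be the indicator that some Type~I candidate of iteration $k$ is within $\delta$ of $X_{k-1}\cap H_{i-1}$ or of another candidate. Conditioning on the other candidates gives
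\[
\pi_k:=\E[I_k\mid\F_{k-1}]\le uV_d\delta^d\big(N_{k-1}(H_{i-1})+t\big).
\]
Since $\E[e^{I_k}\mid\F_{k-1}]\le e^{2\pi_k}$, the variable $\exp\sum_{k\le n}(I_k-2\pi_k)$ has mean at most one. Except with probability $n^{-10}$, therefore,
\[
\sum_{k\le n}I_k\le2\sum_{k\le n}\pi_k+10\log n.
\]
On $R_n$, consider a pick $z\in H_i$ of iteration $k$ and its candidate $y$. If $\Delta(y)<\delta$, then $I_k=1$ by Eq.~\ref{eq:rho1}. Otherwise $\Delta(z)\ge e_j\delta/2$. Consequently,
\[
N_n(H_i)\le C+M(e_j\delta/2)+q\sum_{k\le n}I_k\le C\Big(\delta^{-d}+n\delta^d\big(N_n(H_{i-1})+1\big)+\log n\Big).
\]
By the induction hypothesis the right side is $O(n^{\alpha_i})$, which proves Eq.~\ref{eq:upper}.

From now on $j\ge1$. Since $K\subset H_j$, we have the upper bound on $N_n(K)$ in Eq.~\ref{eq:twosided}.

\subsection{Covering the bands one at a time}

Put $n_i=\lfloor(i+1)n/(j+1)\rfloor$ for $0\le i\le j$. Let $\Lambda_i$ be the event that $X_{n_i}\cap\{G\ge\ell_i\}$ contains at least $c_in^{\alpha_i}$ points with mutual distances at least $n^{-\alpha_i/d}$. With $c_0=1$ we have $R_n\subset\Lambda_0$. We show that, for a suitable $c_i>0$, the event $\Lambda_i$ holds with high probability on $R_n\cap\Lambda_{i-1}$.

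Fix $1\le i\le j$ and condition on a history $\F_{n_{i-1}}$ in which $\Lambda_{i-1}$ holds. Define $s$ by
\[
s^d=An^{-\alpha_i},\qquad1\le A\le\log n,
\]
where $A$ will be chosen below. Let $Y$ be the union of the balls of radius $s$ around the points provided by $\Lambda_{i-1}$. For large $n$ these balls are disjoint and $s<\rho$. Each has measure at least $2^{-d}V_ds^d$, so $\mu(Y)\ge cn^{\alpha_{i-1}}s^d$. On $Y$ we have $\Delta_{n_{i-1}}<s$ and, by Eq.~\ref{eq:rho2}, $G\ge\lambda\ell_{i-1}$.

Write $U_{k,1},\ldots,U_{k,u}$ for the Type~I candidates. Call an iteration $k\in(n_{i-1},n_i]$ \emph{eligible} if
\[
U_{k,1}\in Y\qquad\text{and}\qquad U_{k,2},\ldots,U_{k,u}\in S_i.
\]
Call it \emph{free} if, in addition, every candidate other than $U_{k,2}$ has $\Delta_{k-1}<s$.

The number of eligible iterations is binomial with mean
\[
(n_i-n_{i-1})\,\mu(Y)\,\mu(S_i)^{u-1}\ge cn^{1+\alpha_{i-1}}s^d=cAn^{\alpha_i}.
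\]
By Chernoff's bound, it is at least half its mean except with probability $e^{-c\sqrt n}$. In a regular iteration the Type~II candidates also lie in $S_i$. Thus on $R_n$, Lemma~\ref{lem:regular}(b) shows that each eligible iteration that is not free produces a pick with $\Delta\ge\tau s$. There are at most $M(\tau s)\le Cn^{\alpha_i}/A$ such iterations. It follows that there are constants $A_0\ge1$ and $c'>0$ such that, for $A\ge A_0$, with high probability on $R_n$ there are at least
\[
\phi=\lceil c'An^{\alpha_i}\rceil
\]
free iterations.

Consider a regular free iteration. If $\Delta_{k-1}(U_{k,2})\ge s/\tau$, then Lemma~\ref{lem:regular}(b) shows that the first pick has $\Delta\ge s$, so it must be $U_{k,2}$. In either case $\Delta_k(U_{k,2})<s/\tau$.

Let $\zeta_1,\zeta_2,\ldots$ be the values of $U_{k,2}$ in the successive free iterations, continued by independent uniform points of $S_i$. The point $U_{k,2}$ is independent of the past and of the other candidates. Whether iteration $k$ is free depends on this point only through the event $U_{k,2}\in S_i$. Hence the $\zeta_l$ are independent and uniform on $S_i$. (We do not condition on $R_n$ here.) We have shown that, with high probability on $R_n\cap\Lambda_{i-1}$,
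\begin{equation}\label{eq:cover}
\Delta_{n_i}(\zeta_l)<s/\tau\qquad\text{for }l=1,\ldots,\phi.
\end{equation}

\emph{First choice: $A=A_0$.} Since $G$ takes every value in $[0,1]$, we can fix a cube $Q\subset\{\ell_i\le G\le\ell_i/\lambda\}$. Choose $J\ge cs^{-d}$ centers in $Q$, at distance at least $5s/\tau$ from one another and from $\partial Q$. Surround each by a ball of radius $s/\tau$. While fewer than $J/2$ of these balls have been hit, the next $\zeta_l$ hits a new one with conditional probability at least $(J/2)V_d(s/\tau)^d\ge c$. By Chernoff's bound, except with probability $e^{-c\phi}$, the first $\phi$ points hit at least $\min(J/2,c\phi/2)\ge c_in^{\alpha_i}$ balls.

By Eq.~\ref{eq:cover}, each ball that is hit has an evaluated point within $2s/\tau$ of its center. These points lie in $Q$, and their mutual distances are at least $s/\tau\ge n^{-\alpha_i/d}$. This gives $\Lambda_i$ and completes the induction. For $i=j$, the same count applies with $K\subset S_j$ in place of $Q$. Hence $N_n(K)\ge cn^{\alpha_j}$ with high probability on $R_n$.

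\emph{Second choice: $i=j$ and $A=A_1\sqrt{\log n}$.} Divide $K$ into equal cubes with side between $s$ and $2s$. There are at most $n$ of them. The points $\zeta_1,\ldots,\zeta_\phi$ miss a given one with probability at most
\[
e^{-\phi s^d}\le e^{-c'A_1^2\log n}\le n^{-11},
\]
provided that the constant $A_1$ is large enough. By Eq.~\ref{eq:cover}, with high probability on $R_n$ we have $h_n(K)\le(2\sqrt d+1/\tau)s$, that is,
\begin{equation}\label{eq:fill}
h_n(K)^d\le Cn^{-\alpha_j}\sqrt{\log n}.
\end{equation}

\subsection{Gaps that survive}

It remains to prove Proposition~\ref{prop:finite}(c) and the lower bound on $h_n(K)$. Write $\alpha=\alpha_j\ge1/2$ and $n'=\lceil\sqrt n\rceil$. Let $\Gamma_k\in\F_k$ be the event that Eqs.~\ref{eq:upper} and~\ref{eq:fill} hold at time $k$. Since $R_n\subset R_k$, the probability that $R_n$ holds and some $\Gamma_k$ with $n'\le k\le n$ fails is $O(n^{-4})$.

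For $n'\le k<n$ put $\delta_k=2h_k(K)/e_j$, which is less than $\rho$ on $\Gamma_k$. Say that iteration $k+1$ \emph{marks} a Borel set $Q\subset K$ if all of the following hold:
\begin{itemize}
\item $\Gamma_k$ occurs;
\item some Type~I candidate lies in $Q$;
\item a different Type~I candidate is at distance at most $\delta_k$ from $X_k\cap H_{j-1}$ or from some other candidate.
\end{itemize}
A pick in $Q$ has $\Delta\le h_k(K)$. So by Lemma~\ref{lem:regular}(a) and Eq.~\ref{eq:rho1}, on $R_n\cap\Gamma_k$ iteration $k+1$ can pick a point of $Q$ only if it marks $Q$. Sum over ordered pairs of Type~I candidates, and condition on all candidates except the second of the pair. This gives
\begin{equation}\label{eq:mark}
P(k+1\text{ marks }Q\mid\F_k)\le\mathbf{1}_{\Gamma_k}\,u^2\mu(Q)\,V_d\delta_k^d\big(N_k(H_{j-1})+t\big)\le C\mu(Q)\,k^{\alpha-1}\sqrt{\log n},
\end{equation}
where we used $\alpha_{j-1}-\alpha=\alpha-1$.

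For part (c), take $Q=B(x,r)$ and sum Eq.~\ref{eq:mark} over $k$. On $R_n$, a pick in $Q$ during iterations $m+1,\ldots,n'$ must be of Type~I. These iterations therefore add probability at most $un'V_dr^d\le Cr^dn^\alpha$. This proves (c).

Finally, partition $K$ into equal cubical cells with side between $s$ and $2s$, where $s^d=\gamma n^{-\alpha}\sqrt{\log n}$. By Eq.~\ref{eq:mark}, iteration $k+1$ marks a given cell with conditional probability at most
\[
p_k=C\gamma\,n^{-\alpha}k^{\alpha-1}\log n,
\]
with $C$ independent of $\gamma$. Fix $\gamma>0$ so small that $\sum_{k=1}^np_k\le(\log n)/20$. For large $n$, all $p_k$ are at most $1/4$.

Let $Z_k$ count the cells that contain no point of $X_{n'}$ and are not marked in iterations $n'+1,\ldots,k$. The decrement $Z_k-Z_{k+1}$ lies in $[0,u]$ and has conditional mean at most $p_kZ_k$. Define $\eta_n=1/u$ and $\eta_k=(1-2p_k)\eta_{k+1}$. Using $e^x\le1+2x$ on $[0,1]$, we obtain
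\[
\E\big[e^{-\eta_{k+1}Z_{k+1}}\mid\F_k\big]\le e^{-\eta_{k+1}Z_k}\big(1+2\eta_{k+1}p_kZ_k\big)\le e^{-\eta_kZ_k}.
\]
Moreover, $\eta_{n'}\ge u^{-1}\exp(-4\sum_kp_k)\ge n^{-1/5}/u$. On $\Gamma_{n'}$,
\[
Z_{n'}\ge cn^\alpha/\sqrt{\log n}-Cn^{\alpha/2}\ge n^{2/5}.
\]
Hence $P(\Gamma_{n'}\cap\{Z_n=0\})\le\exp(-n^{1/5}/u)$. Outside an event of probability $O(n^{-4})$, the event $R_n$ thus implies that some cell contains no point of $X_n$. The center of this cell shows that $h_n(K)\ge s/2$. This completes the proof of Proposition~\ref{prop:finite}. \qed

\section{Proofs of Theorems~\ref{thm:above} and~\ref{thm:constant}}\label{app:deduce}

\begin{proof}[Proof of Theorem~\ref{thm:above}]
We first show that, almost surely on $\mathcal{E}$, the values of $G$ at the Type~II candidates tend to zero. Let $a$ be the infimum of $G$ over all evaluated points. Uniform convergence gives $G(x_n^*)\to a$. By the Borel--Cantelli lemma, the standard Gaussian vectors drawn in iteration $n$ have norm $O(\sqrt{\log n})$ almost surely. Since $\sigma_n^2\log n\to0$, the Type~II candidates lie within $o(1)$ of $x_n^*$. Their values of $G$ tend to $a$, and their distances from $X_{n-1}$ tend to zero.

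Almost surely, every cube with rational vertices contains all $u$ Type~I candidates in infinitely many iterations. Suppose that $a>0$, and choose such a cube $Q$ on which $G\le a/2$. It is at positive distance from the set of all evaluated points. In a late iteration whose Type~I candidates all lie in $Q$, each of them has a smaller surrogate value and a larger distance than every Type~II candidate. The first pick then lies in $Q$, which contradicts the definition of $a$. So $a=0$.

Next we handle the randomness of $G$ and $b$. Fix a countable family $\mathcal{G}$ that is uniformly dense in the set of continuous functions with range $[0,1]$. Apply Proposition~\ref{prop:finite} to every function in $\mathcal{G}$, all $j$ and $m$, all admissible rational $a_\pm,b_\pm$, and all admissible cubes with rational vertices. By the Borel--Cantelli lemma, the following holds almost surely for each of these countably many choices with $j\ge1$: if $R_n$ holds for all $n\ge m$, then Eq.~\ref{eq:twosided} holds for all large $n$.

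(b) Take an outcome in $\mathcal{E}$ outside the exceptional null sets, and a cube $K\subset T_j$ with rational vertices. Choose rationals such that
\[
b_-<b<b_+,\qquad\theta^{j+1}b_+<a_-<\min_KG\le\max_KG<a_+<\theta^jb_-.
\]
These determine $\epsilon$. Choose $G_0\in\mathcal{G}$ with $\lVert G-G_0\rVert_\infty<\epsilon/2$, so close to $G$ that $a_-\le G_0\le a_+$ on $K$ and that the supremum of $G_0$ over the evaluated points lies in $(b_-,b_+)$. By the first part of the proof, there is an $m$ for which the events $R_n$ defined with $G_0$ hold for all $n\ge m$. This proves (b) for $K$. Every cube in $T_j$ contains one rational cube and is contained in another rational cube inside $T_j$. Since $N_n$ and $h_n$ increase with the set, (b) follows in general.

(a) Given a nonempty compact subset of $T_0$, choose rationals $b_+>b$ and $a_->\theta b_+$ such that $G>a_-$ on this set. Choose $G_0$ and $m$ as above, and apply Proposition~\ref{prop:finite}(a).

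(c) The upper bound on $\Delta_n(x)$ follows from (b). For the lower bound, consider those of the countably many choices in which $x$ is interior to $K$. Apply Proposition~\ref{prop:finite}(c) with $r_n^d=n^{-\alpha_j}(\log n)^{-2}$. The resulting probabilities are summable along $n=2^k$. Almost surely on $\mathcal{E}\cap\{x\in T_j\}$, one of these choices has $R_n$ for all $n\ge m$, as in (b). Also $\Delta_m(x)>0$ almost surely, because $x\notin X_0$ and the candidate laws have no atoms in the interior of $\D$. Hence $\Delta_n(x)\ge r_n$ for all large $n$ of the form $2^k$. Monotonicity of $\Delta_n(x)$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:constant}]
Apply Proposition~\ref{prop:finite}(b) with $m=0$, $b_-=b_+=1$, $a_-=\min_KG$ and $a_+=\max_KG$. Every $x_k^*$ is a zero of $G$. By uniform continuity, $R_n$ can fail only if one of the $nv$ Gaussian perturbations has length greater than a fixed positive constant. This has probability at most $Cne^{-c/\sigma^2}$. Enlarging $C$ covers the small values of $n$.
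\end{proof}

\end{document}
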